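# Planning With Realizable Optimal Action-Value Functions Is an Iterated Bandit Problem: Tight Doubly Exponential Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a generative model in Markov Decision Processes (MDPs) when the only assumption is that a known function class realizes the optimal action-value function. For linear classes, the query complexity can be exponential in the horizon $H$. We determine the worst case for arbitrary classes. Suppose the bandit problem of the class, with noise of bounded variance, can be solved to accuracy $\psi(m^{-1/2})$ with $m$ samples. We show that the minimax planning error with $n$ queries is the $H$-fold iterate $\psi\circ\dots\circ\psi(n^{-1/2})$, up to a factor of $(\log n)^{O(H)}$. In particular, a bandit rate of $n^{-p/2}$ with $p<1$ becomes a planning rate of $n^{-p^H/2}$, so the query complexity is doubly exponential in the horizon. The same phenomenon occurs for kernels with polynomial eigendecay. There we find the exact minimax exponent for every horizon, and show that it is shared by local planning, global planning and online learning. With any positive discount factor, the rate $n^{-p/2}$ becomes $\Theta((\log n)^{-p/(2-2p)})$.

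## 1 Introduction

A planner in a large MDP needs some means of generalizing from the transitions it simulates. The weakest standard assumption is *realizability*: the optimal action-value function $q^\star$ belongs to a known class. With horizon one, this is a structured bandit problem, and such problems are well understood for many classes.

Weisz, Amortila and Szepesvári (2021) showed that longer horizons are much harder. With $d$ linear features, $\min(e^{\Omega(d)},\Omega(2^H))$ queries can be necessary. They also treated planning as a sequence of $H$ misspecified bandit problems, and found that $\tilde O(H^5(2d)^{H+1}/\delta^2)$ queries suffice for accuracy $\delta$. For linear classes, then, the horizon inflates the factor in front of $\delta^{-2}$ but does not change the rate of convergence. This leaves a more basic question:

> *If a function class can be learned at a given rate in a bandit problem, at what rate can one plan with it?*

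We answer this question for arbitrary classes. Suppose that $m$ pulls, with noise of variance at most one, suffice to find a $\psi(m^{-1/2})$-optimal arm. The map $\psi$ converts the accuracy with which a single mean can be estimated into the accuracy with which the bandit can be solved. We prove that the minimax planning error with $n$ queries is
$$
\underbrace{\psi\circ\dots\circ\psi}_{H\text{ times}}\,(n^{-1/2})
$$
up to a factor of $(\log n)^{O(H)}$ (Theorems 5 and 13).

For a parametric rate, $\psi$ is linear near zero and the cost of the horizon is exponential. For a nonparametric rate, $\psi(b)=b^p$ with $p<1$, the horizon enters the exponent. The error is then $n^{-p^H/2}$, up to a power of $\log n$ that does not depend on $H$. Accuracy $\delta$ costs about $\delta^{-2/p^H}$ queries, and a horizon of order $\log\log n$ leaves only a logarithmic rate.

This behavior arises under a standard assumption. Consider linear realizability with infinitely many features, where the $j$-th feature is at most $j^{-\beta/2}$ in magnitude. This describes kernels with eigenvalue decay $j^{-\beta}$ and bounded eigenfunctions. We show that, up to logarithmic factors, the minimax error is $n^{-\rho_H}$ and the minimax regret over $T$ episodes is $T^{1-\rho_H}$, where
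$$
\rho_H=\frac{\beta}{2(\beta+1)}\Bigl(1-\frac1\beta\Bigr)^{H} \tag{1}
$$
(Theorems 6 and 15). For features that decay like $1/j$, the query complexity is $\tilde\Theta(\delta^{-3\cdot 2^H})$.

Finally, in discounted MDPs the minimax error for $\psi(b)=b^p$ is $\Theta((\log n)^{-p/(2-2p)})$, however small the discount factor (Theorems 12 and 16).

Our hard MDPs have known, deterministic transitions, and their rewards are random only at the last stage. Our general planner is a black-box reduction to the bandit algorithm. It assumes no relation between the action values at different states.

### 1.1 Related work

Du et al. (2020) and Lattimore et al. (2020) showed that linear extrapolation amplifies errors by a factor of about $\sqrt d$. Weisz et al. (2021) made this amplification compound under exact realizability. Their construction was extended to online learning with a constant gap by Wang et al. (2021), and to polynomially many actions by Weisz et al. (2022). We take three ideas from Weisz et al. (2021): nearly orthogonal action vectors, a faint signal at the last stage, and defining the features of each action as if that action were optimal. Letting the state record only the last action follows Wang et al. (2021). These lower bounds are singly exponential in $H$. We know of no earlier doubly exponential bound under realizability.

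Without function approximation, Kearns et al. (2002) gave a local planner whose cost does not depend on the number of states. Multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) reduces the cost of such nested simulation. It has been applied to nested expectations (Syed and Wang, 2023) and to Bellman equations with finitely many actions (Beck et al., 2025; Belomestny, 2026). Asi et al. (2021) used it to supply nearly unbiased inputs to gradient methods. We use the same kind of estimator to supply rewards to an arbitrary bandit algorithm.

Guarantees for kernel-based reinforcement learning usually place the transition model, or the images of the Bellman operator, in the kernel space (Yang et al., 2020; Yeh et al., 2023; Vakili, 2024; Hu and Simchi-Levi, 2026). The exponents of the resulting rates do not depend on $H$. Our results show that realizability and eigendecay alone cannot give such rates. For $H=1$, the exponent (1) is the one obtained for GP-UCB by Whitehouse et al. (2023).

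Section 2 fixes notation and Section 3 defines the problems. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 discusses limitations and open problems.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, use natural logarithms, and denote the $H$-fold iterate of a map $f$ by $f^{\circ H}$. For a random variable $X$, let $\|X\|_2=(\mathbb E X^2)^{1/2}$.

A fixed-horizon MDP has disjoint finite state sets $\mathcal S_1,\dots,\mathcal S_H$ and finite action sets $\mathcal A_1,\dots,\mathcal A_H$. No bound is placed on their sizes. Taking action $a$ in $s\in\mathcal S_h$ produces a reward $R\in[0,1]$ and a next state $S'\in\mathcal S_{h+1}$, where $\mathcal S_{H+1}$ consists of one terminal state of value zero. The optimal values satisfy
$$
q^\star(s,a)=\mathbb E[R+v^\star(S')],\qquad v^\star(s)=\max_a q^\star(s,a).
$$
A discounted MDP has a single state set and a single action set, and $v^\star(S')$ is multiplied by a discount factor $\alpha\in(0,1)$. In both settings we normalize by assuming $v^\star\le1$.

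The *gap* of an action is $\Delta(s,a)=v^\star(s)-q^\star(s,a)$. The *suboptimality* of a policy is $\delta^\pi=\max_s\{v^\star(s)-v^\pi(s)\}$. Telescoping the Bellman equation gives
$$
v^\star(s)-v^\pi(s)=\mathbb E_\pi\Bigl[\sum_{t\ge0}\alpha^t\Delta(S_t,A_t)\Bigm|S_0=s\Bigr], \tag{2}
$$
with $\alpha=1$ in the fixed-horizon case.

We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le (x-y)^2/(y(1-y))$. We also need the following standard fact.

**Lemma 1.** *If $k\ge2$, $\gamma>0$ and $d\ge4\gamma^{-2}\log k$, there are $u_1,\dots,u_k\in\{\pm1\}^d$ with $|\langle u_i,u_j\rangle|\le\gamma d$ for all $i\ne j$.*

*Proof.* Draw the vectors independently and uniformly. By Hoeffding's inequality, each of the fewer than $k^2/2$ pairs fails with probability at most $2e^{-\gamma^2d/2}\le2/k^2$. ∎

## 3 Planning with classes realizing $q^\star$

A *local planner with budget $n$* receives a state, makes at most $n$ simulator queries in expectation, and returns an action. A query is any pair $(s,a)$, and its answer is an independent draw of $(R,S')$. The distributions of the returned actions define a memoryless policy $\pi$, and the error of the planner is $\delta^\pi$. For a set $\mathcal M$ of problems, $\delta(\mathcal M,n)$ denotes the smallest worst-case error of a local planner with budget $n$. Throughout, $n\ge3$ is an integer.

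We also consider two other protocols. A *global planner* makes at most $n$ queries and then outputs an entire policy $\pi$. Its error is $\mathbb E\,\delta^\pi$. An *online learner* has no simulator and plays $T$ episodes from start states chosen by the environment. Its regret is the expected sum of the gaps of its actions, which agrees with the usual definition by (2).

**Definition 2 (Learnable class).** A *modulus* is a nondecreasing map $\psi:(0,\infty)\to(0,\infty)$ with $\psi(1)=1$ and
$$
\psi(\lambda b)\le\lambda\psi(b)\qquad\text{for all }\lambda\ge1,\ b>0. \tag{3}
$$
A class $\mathcal F\subset[0,1]^{\mathcal A}$ is *$\psi$-learnable* if, for every $m\ge1$, some bandit algorithm with at most $m$ pulls has the following guarantee. For every $f\in\mathcal F$, and all reward distributions with means $f(a)$ and variances at most one, it returns an arm $A$ with
$$
\mathbb E[\max_a f(a)-f(A)]\le\psi(m^{-1/2}).
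$$

Condition (3) says that the rate is no faster than $m^{-1/2}$. It implies $\psi(b)\ge b$ for $b\le1$. Both monotonicity and (3) are preserved by composition and by multiplication by a positive constant.

**Assumption 3 (Realizability).** For each state $s$, the planner is given a $\psi$-learnable class $\mathcal F_s$ that contains $q^\star(s,\cdot)$.

We write $\mathcal M_{\psi,H}$ for the set of such problems with horizon $H$, and $\mathcal M^\alpha_\psi$ for the discounted analogue.

**Assumption 4 (Realizability by power-law features).** The planner is given a map $\varphi(s,a)\in\ell^2$ with $|\varphi_j(s,a)|\le j^{-\beta/2}$ for all $j\ge1$, where $\beta>1$. For some $\theta^\star$ with $\|\theta^\star\|\le1$, we have $q^\star(s,a)=\langle\varphi(s,a),\theta^\star\rangle$ for all $(s,a)$.

We write $\mathcal K_{\beta,H}$ and $\mathcal K^\alpha_\beta$ for the corresponding sets of problems.

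## 4 Lower bounds

**Theorem 5.** *There is an absolute constant $C$ such that for every modulus $\psi$ and all $H$ and $n$,*
$$
\delta(\mathcal M_{\psi,H},n)\ \ge\ 2^{-8}\Bigl(\frac{\psi}{C\sqrt{\log n}}\Bigr)^{\circ H}(n^{-1/2})\ \ge\ \frac{\psi^{\circ H}(n^{-1/2})}{2^8\,(C\sqrt{\log n})^H}.
$$

**Theorem 6.** *For all $\beta>1$ and $H\ge1$ there is $c>0$ such that, for all large $n$,*
$$
\delta(\mathcal K_{\beta,H},n)\ge c\,(\log n)^{-(\beta-1)/2}\,n^{-\rho_H}.
$$
*The same bound holds for global planners. For all large $T$, every online learner has worst-case regret at least $c\,(\log T)^{-(\beta-1)/2}\,T^{1-\rho_H}$.*

For $\psi(b)=b^p$ we have
$$
(\lambda\psi)^{\circ H}(b)=\lambda^{(1-p^H)/(1-p)}\,b^{p^H}. \tag{4}
$$
Theorem 5 therefore gives a bound that is uniform in the horizon.

**Corollary 7.** *Let $\psi(b)=b^p$ with $0<p<1$. There is $c>0$, depending only on $p$, such that*
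$$
\delta(\mathcal M_{\psi,H},n)\ge c\,(\log n)^{-1/(2-2p)}\,n^{-p^H/2}.
$$
*Hence a planner with error at most $\delta$ needs a budget of at least*
$$
\min\bigl\{(c/\delta)^{(1/p)^H},\ \exp\bigl((c/\delta)^{1-p}\bigr)\bigr\}.
$$

The second claim holds because one of the two factors that depend on $n$ must be at most $\sqrt{\delta/c}$.

### 4.1 Proof: Main ideas

At stage $h$, one hidden action is better than the others by about $\varepsilon_h$, and there are too many actions to try them all. The values of the other actions contain small *hints* about the hidden one. These hints are what makes the class learnable: hints of size $\sigma$ permit an advantage of about $\psi(\sigma)$.

In the MDP, the hints are not paid as rewards. They are stored in the values of the next states, where they can be collected only by finding the hidden action of the next stage. That action can store a hint as large as a constant fraction of its own advantage. Thus we can take $\varepsilon_h\approx\psi(\varepsilon_{h+1})$. The hints of the last stage must be paid, but at size $n^{-1/2}$ they are lost in the noise.

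The main departure from Weisz et al. (2021) is that each stage encodes the hidden action in its own way. With power-law features, smaller values can be spread over more coordinates. The amplification factor then grows from one stage to the next, which produces the second exponential.

### 4.2 States, actions, transitions and rewards

Let $k=100n$ and $N=4n$. Fix positive numbers with
$$
\varepsilon_1\le1/16,\qquad\varepsilon_{h+1}\le\varepsilon_h/2. \tag{5}
$$
For each $h<H$, fix a $k\times k$ matrix $W_h$ with zero diagonal and entries of magnitude at most $\varepsilon_{h+1}/3$.

For $h<H$, the action set is $[k]$. At stage $H$ it is a finite set $\mathcal X$. Each action $a$ has a *label* $\iota(a)\in[k]$, and $\iota(a)=a$ at the stages before $H$.

The unknown parameter is an element $w\in\mathcal X$, and we write $i=\iota(w)$. For $h<H$ define
$$
g_h^w(a)=\varepsilon_h\mathbb I\{a=i\}+W_h(i,a).
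$$
At the last stage, let $g_H^w$ be any function with $g^w_H(w)=\varepsilon_H$ and $|g^w_H(a)|\le\varepsilon_H/3$ for $a\ne w$.

Let $\mathcal S_1=\{s_1\}$, and let $\mathcal S_2,\dots,\mathcal S_H$ be copies of $[k]$. At a stage $h<H$, action $a$ leads to state $a$ of the next stage. Define known offsets
$$
o_1(s_1,a)=0,\qquad o_h(s,a)=W_{h-1}(\iota(a),s)\quad(h\ge2),
$$
so that $|o_h|\le\varepsilon_h/3$. In the MDP $M_w$, the reward at stage $h$ is
$$
R=\frac{\varepsilon_h}3+o_h(s,a)+
\begin{cases}
\varepsilon_h\,\mathbb I\{a=i\}, & h<H,\\
B/2,\ \text{ where } B\sim\mathrm{Ber}\bigl(\tfrac12+2g_H^w(a)\bigr), & h=H.
\end{cases}
$$
All rewards lie in $[0,1]$.

### 4.3 The optimal action-value function

**Lemma 8.** *Let $c_h=\frac14+\frac13\sum_{j=h}^H\varepsilon_j+\sum_{j=h+1}^H\varepsilon_j$. In $M_w$, for $s\in\mathcal S_h$,*
$$
q^\star(s,a)=c_h+o_h(s,a)+g^w_h(a). \tag{6}
$$
*Action $i$ is optimal at stages $h<H$, and action $w$ is optimal at stage $H$. Gaps at stage $h$ are at most $2\varepsilon_h$. At $s_1$, every action whose label is not $i$ has gap at least $2\varepsilon_1/3$. Finally, $c_h+o_h$ and $v^\star$ take values in $[0,1/2]$.*

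*Proof.* Equation (6) holds at stage $H$ by the definition of the rewards. Suppose it holds at stage $h$. At the claimed optimal action, $o_h+g_h^w\ge2\varepsilon_h/3$. At every other action, $|o_h+g^w_h|\le2\varepsilon_h/3$. So the claimed action is optimal, and for $h\ge2$,
$$
v^\star(s)=c_h+W_{h-1}(i,s)+\varepsilon_h\qquad(s\in\mathcal S_h).
$$
For $s\in\mathcal S_{h-1}$, the Bellman equation now gives
$$
q^\star(s,a)=\Bigl(\frac{\varepsilon_{h-1}}3+c_h+\varepsilon_h\Bigr)+o_{h-1}(s,a)+\varepsilon_{h-1}\mathbb I\{a=i\}+W_{h-1}(i,a).
$$
This is (6) at stage $h-1$.

The claims about gaps follow from (6), since $|o_h|\le\varepsilon_h/3$ and $o_1=0$. By (5), $\frac14\le c_h\le\frac14+\frac53\varepsilon_h$, which gives the last claim. ∎

### 4.4 Reduction to the last stage

The *bit oracle* takes $a\in\mathcal X$ and returns an independent draw from $\mathrm{Ber}(\frac12+2g_H^w(a))$. Let $w$ be uniform on $\mathcal X$. We say that the last stage *hides the label* if every algorithm that calls the bit oracle at most $N$ times, and then lists at most $N+1$ labels, lists $\iota(w)$ with probability at most $1/2$.

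**Lemma 9.** *Suppose the last stage hides the label. Take any procedure that knows the whole construction except $w$, makes at most $n$ queries in expectation, and returns an action at $s_1$. Its expected gap is at least $\varepsilon_1/6$ in some $M_w$.*

*Proof.* Simulate the procedure for at most $N$ queries. Answer queries at stage $H$ with the bit oracle. Answer a query $(s,a)$ at an earlier stage as if $a\ne i$, and add $a$ to a list. If the procedure stops, add the label of its output to the list.

The simulation agrees with a true run until $i$ enters the list. Hence a true run stops within $N$ queries, with an output of label $i$, with probability at most $1/2$. By Markov's inequality, it uses more than $N$ queries with probability at most $1/4$. So the output has the wrong label with probability at least $1/4$, on average over $w$. Apply Lemma 8. ∎

By (2), the lemma bounds the errors of local and global planners from below. It also bounds the regret of an online learner from below by $T\varepsilon_1/6$ when $n=HT$: simulate $T$ episodes from $s_1$ and return the first action of a uniformly chosen episode.

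### 4.5 Proving Theorem 5

Let $\ell=\lceil36\log k\rceil$. Since $k\ge300$, we have $12\le\ell\le k$. By Lemma 1 with $\gamma=1/3$, there are $u_1,\dots,u_k\in\{\pm1\}^\ell$ at pairwise Hamming distance at least $\ell/3$. Define $U(i,a)=u_i(a)$ if $a\le\ell$ and $a\ne i$, and $U(i,a)=0$ otherwise.

**Lemma 10.** *Let $o:[k]\to\mathbb R$, let $0<\sigma\le1$, and let $f_i(a)=o(a)+\varepsilon\mathbb I\{a=i\}+\sigma U(i,a)$. Suppose each $f_i$ takes values in $[0,1]$, is maximized at $i$, and satisfies $\max f_i-\min f_i\le2\varepsilon$. If*
$$
2\varepsilon\le\psi\bigl(\sigma/(5\sqrt\ell)\bigr),
$$
*then $\{f_1,\dots,f_k\}$ is $\psi$-learnable.*

*Proof.* Put $x=\sigma/(5\sqrt\ell)$. If $m^{-1/2}\ge x$, any arm will do.

Otherwise $m>\ell$. Pull each of the first $\ell$ arms $\lfloor m/\ell\rfloor\ge m/(2\ell)$ times. Subtract $o$ from the sample means, take signs, and return the index of the nearest vector $u_j$.

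By Chebyshev's inequality, the sign at each arm other than $i$ is wrong with probability at most $2\ell/(m\sigma^2)$. Decoding fails only if at least $\ell/6-1\ge\ell/12$ of these signs are wrong. By Markov's inequality, this has probability at most $24\ell/(m\sigma^2)\le1/(mx^2)$. The expected loss is thus at most
$$
\frac{\psi(x)}{mx^2}\le\frac{\psi(x)}{\sqrt m\,x}\le\psi(m^{-1/2}),
$$
where the last step uses (3). ∎

**Choosing the scales.** Let $\Lambda=60\sqrt\ell$, and define
$$
y_0=\frac1{8\sqrt n},\qquad y_j=\frac{2\psi(y_{j-1})}{\Lambda}.
$$
By induction, $y_j\le2/\Lambda\le1/16$ for $j\ge1$. Let $J$ be the largest element of $\{0,\dots,H\}$ such that $y_j\ge2y_{j-1}$ for all $1\le j\le J$.

By monotonicity, $(\psi/\Lambda)^{\circ J}(y_0)\le y_J$. If $J<H$, then $\psi(y_J)/\Lambda<y_J$, so all further iterates stay below $y_J$. In either case, (3) gives
$$
y_J\ge(\psi/\Lambda)^{\circ H}(y_0)\ge\tfrac18(\psi/\Lambda)^{\circ H}(n^{-1/2}).
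$$
Since $\Lambda\le C\sqrt{\log n}$, the first inequality of the theorem follows once we prove a lower bound of $y_J/32$. The second inequality then follows from (3). We may use any horizon up to $H$, because stages with zero reward can be appended.

**The case $J=0$.** Take a bandit with two Bernoulli arms of means $\frac12\pm\varepsilon$ and $\frac12$, where $\varepsilon=y_0/4$. By Chebyshev's inequality, $m$ pulls give an expected loss of at most $\varepsilon\min\{1,1/(m\varepsilon^2)\}\le m^{-1/2}$. So this class is $\psi$-learnable.

For either sign, the law of $N$ answers is within total variation distance $\sqrt{2N}\,\varepsilon<1/8$ of the law with fair coins. A planner with budget $n$ therefore errs with probability at least $\frac34-\frac12-\frac18$, on average over the sign. Its error is at least $\varepsilon/8=y_0/32$.

**The case $J\ge1$.** Use the construction of Section 4.2 with horizon $J$, with $\mathcal X=[k]$ and with $\iota$ the identity. Set $\varepsilon_h=y_{J+1-h}$ for $h\le J+1$, so that (5) holds. For every $h\le J$, including the last stage, set
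$$
W_h=\frac{\varepsilon_{h+1}}3\,U,\qquad g_h^i(a)=\varepsilon_h\mathbb I\{a=i\}+W_h(i,a).
$$
Let $\mathcal F_s$ consist of the $k$ functions (6) obtained by varying $i$. By (3),
$$
2\varepsilon_h=\frac{\psi(\varepsilon_{h+1})}{15\sqrt\ell}\le\psi\Bigl(\frac{\varepsilon_{h+1}}{15\sqrt\ell}\Bigr).
$$
So $\mathcal F_s$ is $\psi$-learnable by Lemmas 8 and 10.

It remains to show that the last stage hides the label. Let $E$ be the event that $i$ is queried or listed. Its probability does not change if the oracle is replaced by $\mathrm{Ber}(\frac12+2W_J(i,a))$, since the two oracles agree unless $a=i$. Replacing this oracle by fair coins changes the probability by at most $\sqrt{8N}\,y_0/3<1/4$, by Pinsker's inequality. With fair coins, $\mathbb P(E)\le(2N+1)/k<1/4$.

Lemma 9 now gives an error of at least $y_J/6$. ∎

### 4.6 Proving Theorem 6

To obtain the exact exponent, we need a $d$-dimensional linear last stage that hides the label for order $d^2/\varepsilon^2$ queries. It is well known that this many queries are needed to solve a linear bandit (Dani et al., 2008). Here, however, we must protect a label of only $O(\log n)$ bits. We do so by giving each label exponentially many random codewords. The proof adapts the soft covering argument (Wyner, 1975; Cuff, 2016) to adaptive queries.

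**Lemma 11.** *There is an absolute constant $c_0>0$ with the following property. Suppose $\varepsilon\le1/16$, $\log n\le c_0d$ and $n\varepsilon^2\le c_0d^2$. Then there are a set $\mathcal X\subset\{\pm1\}^d$ and a labelling $\iota:\mathcal X\to[k]$ such that $|\langle a,w\rangle|\le d/3$ for distinct $a,w\in\mathcal X$, and the last stage $g_H^w(a)=\varepsilon\langle a,w\rangle/d$ hides the label.*

*Proof.* Since $d\ge1/c_0$, making $c_0$ small also makes $d$ large. Let $M=\lceil e^{d/100}\rceil$. For each label $i$, draw a collection $\mathcal X_i$ of $M$ independent uniform points of the cube, and let $\mathcal X=\bigcup_i\mathcal X_i$. For small $c_0$ we have $kM\le e^{d/50}$. The inner product condition then fails for some pair of draws with probability at most $(kM)^2e^{-d/18}<1/2$.

The bit oracle is defined for all $a$ and $w$ in the cube. For a transcript $\tau=(a_t,b_t)_{t\le N}$, let $L_\tau(w)=\prod_t\mathbb P(b_t\mid a_t,w)$. Let $\bar L_\tau$ be the average of $L_\tau$ over the cube. Put
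$$
Z_\tau(w)=\min\{L_\tau(w)/\bar L_\tau,\ M^{1/4}\},
$$
and let $\bar Z_\tau\le1$ be the average of $Z_\tau$ over the cube. For fixed $i$ and $\tau$, Hoeffding's inequality shows that
$$
\frac1M\sum_{w\in\mathcal X_i}Z_\tau(w)\ge\bar Z_\tau-\frac1{10} \tag{7}
$$
fails with probability at most $e^{-\sqrt M/50}$. There are $k2^{(d+1)N}$ pairs $(i,\tau)$, while $N\le4e^{c_0d}$ and $\sqrt M\ge e^{d/200}$. So for small $c_0$ we can fix $\mathcal X$ satisfying both the inner product condition and (7) for all $(i,\tau)$.

Now fix an algorithm. By averaging, we may assume that it is deterministic and makes exactly $N$ calls. Let $P_i$ be the law of its transcript when $w$ is uniform on $\mathcal X_i$. Let $\bar P$ be the law when $w$ is uniform on the whole cube.

For each transcript that the algorithm can produce, $\bar P(\tau)=\bar L_\tau$, and (7) gives $P_i(\tau)\ge\bar L_\tau(\bar Z_\tau-\frac1{10})$. Hence
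$$
\mathrm{TV}(\bar P,P_i)\le\frac1{10}+\sum_\tau\bar P(\tau)(1-\bar Z_\tau)\le\frac1{10}+\mathbb P\bigl(X>\tfrac14\log M\bigr). \tag{8}
$$
Here $X=\log(L_\tau(w)/\bar L_\tau)$, where $w$ is uniform on the cube and $\tau$ is generated from $w$.

The mean of $X$ is the mutual information $I(w;\tau)$. Flipping one coordinate of $w$ changes the mean of any answer by $4\varepsilon/d$, and all these means lie in $[3/8,5/8]$. Such a flip therefore gives a KL divergence of at most $80N\varepsilon^2/d^2$ between the laws of the transcript. Since the coordinates of $w$ are independent,
$$
I(w;\tau)\le\sum_{j=1}^dI(w_j;\tau\mid w_{-j})\le\frac{80N\varepsilon^2}{d}\le320\,c_0d.
$$
The negative part of $X$ has mean at most $\mathbb Ee^{-X}\le1$. By Markov's inequality, the last probability in (8) is at most $400(320c_0d+1)/d$, which is below $1/10$ for small $c_0$.

Under $\bar P$, an independent uniform label is listed with probability at most $(N+1)/k$. So the true label is listed with probability at most $(N+1)/k+1/5<1/2$. ∎

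**Choosing the dimensions.** Let $p=1-1/\beta$, $D=n^{1/(\beta+1)}$ and $\Lambda=36\cdot2^\beta\log k$. Define
$$
d_h=\bigl\lceil\Lambda D^{p^{H-h}}\bigr\rceil,\qquad
\varepsilon_h=\frac{(2d_h)^{-\beta/2}\sqrt{d_h}}{2\sqrt H}.
$$
As $n\to\infty$, both $d_1$ and the ratios $d_{h+1}/d_h$ tend to infinity. So for large $n$, condition (5) holds and the blocks $I_h=\{d_h+1,\dots,2d_h\}$ are disjoint.

For $h<H$, let
$$
\gamma_h=\frac{\varepsilon_{h+1}}{3\varepsilon_h}=\frac13\Bigl(\frac{d_h}{d_{h+1}}\Bigr)^{(\beta-1)/2}.
$$
Since $\beta p=\beta-1$,
$$
d_h^\beta\ge\Lambda\bigl(\Lambda D^{p^{H-h-1}}\bigr)^{\beta-1}\ge\Lambda\,(d_{h+1}/2)^{\beta-1}\ge36\,d_{h+1}^{\beta-1}\log k.
$$
This says that $d_h\ge4\gamma_h^{-2}\log k$. Take $u^h_1,\dots,u^h_k\in\{\pm1\}^{d_h}$ from Lemma 1, and set $W_h(i,a)=\varepsilon_h\langle u_i^h,u_a^h\rangle/d_h$ for $a\ne i$. Then $|W_h|\le\varepsilon_{h+1}/3$, and $g_h^w(a)=\varepsilon_h\langle u^h_i,u^h_a\rangle/d_h$ for every $a$, including $a=i$.

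For the last stage, note that $n\varepsilon_H^2\le n\,d_H^{1-\beta}\le d_H^2/\Lambda^{\beta+1}$. Thus Lemma 11 applies with $(d_H,\varepsilon_H)$ when $n$ is large.

**Showing realizability.** For $s\in\mathcal S_h$, define $\varphi(s,a)$ as follows:

- its first coordinate is $2(c_h+o_h(s,a))$, which lies in $[0,1]$;
- on $I_h$ it equals $(2d_h)^{-\beta/2}u^h_a$ if $h<H$, and $(2d_H)^{-\beta/2}a$ if $h=H$;
- all other coordinates are zero.

This map does not depend on $w$, and $|\varphi_j|\le j^{-\beta/2}$.

Let $\theta^\star$ have first coordinate $1/2$. Let it equal $u^h_i/(2\sqrt{Hd_h})$ on $I_h$ for $h<H$, equal $w/(2\sqrt{Hd_H})$ on $I_H$, and vanish elsewhere. Then $\|\theta^\star\|^2=1/2$, and $\langle\varphi(s,a),\theta^\star\rangle$ is the right-hand side of (6). So Assumption 4 holds.

Finally, $\varepsilon_1$ is of order
$$
(\log n)^{-(\beta-1)/2}\,D^{-(\beta-1)p^{H-1}/2}=(\log n)^{-(\beta-1)/2}\,n^{-\rho_H}.
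$$
Lemma 9 and the remarks after it complete the proof. ∎

### 4.7 Lower bound for discounted MDPs

**Theorem 12.** *Let $\alpha,p\in(0,1)$, $\psi(b)=b^p$ and $\beta=1/(1-p)$. There is $c>0$, depending only on $\alpha$ and $p$, such that both $\delta(\mathcal M^\alpha_\psi,n)$ and $\delta(\mathcal K^\alpha_\beta,n)$ are at least $c\,(\log n)^{-p/(2-2p)}$.*

*Proof.* Let $\varepsilon\le(1-\alpha)/6$. Let $W$ be a $k\times k$ matrix with zero diagonal and $|W|\le\alpha\varepsilon/3$. The states are $\{s_1\}\cup[k]$, and action $a\in[k]$ always leads to state $a$. Put $o(s_1,a)=0$, and $o(s,a)=W(a,s)/\alpha$ for $s\in[k]$. For a hidden $i\in[k]$, the reward is $\varepsilon/3+o(s,a)+\varepsilon\mathbb I\{a=i\}$.

With $\bar c=(\varepsilon/3+\alpha\varepsilon)/(1-\alpha)$, consider
$$
q(s,a)=\bar c+o(s,a)+\varepsilon\mathbb I\{a=i\}+W(i,a).
$$
As in Lemma 8, $q(s,\cdot)$ is maximized at $i$. For $s\in[k]$ its maximum is $\bar c+W(i,s)/\alpha+\varepsilon$. Substituting shows that $q$ solves the Bellman equation, so $q=q^\star$. Moreover, $v^\star\le3\varepsilon/(1-\alpha)\le1/2$.

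No answer depends on $i$ until action $i$ is queried. The proof of Lemma 9 therefore gives an error of at least $\varepsilon/6$.

For $\mathcal M^\alpha_\psi$, take $W=(\alpha\varepsilon/3)U$. Lemma 10 applies if $2\varepsilon\le(\alpha\varepsilon/(15\sqrt\ell))^p$. This holds when $\varepsilon$ is a small enough multiple of $(\log n)^{-p/(2-2p)}$.

For $\mathcal K^\alpha_\beta$, apply Lemma 1 with $\gamma=\alpha/3$ and $d=\lceil36\alpha^{-2}\log k\rceil$. Take $W(i,a)=\varepsilon\langle u_i,u_a\rangle/d$ for $a\ne i$. The features of Section 4.6, with a single block scaled down as needed, realize $q$ whenever $\varepsilon\le\frac12(2d)^{-\beta/2}\sqrt d$. Since $(\beta-1)/2=p/(2-2p)$, this gives the same rate. ∎

## 5 Upper bounds

### 5.1 A reduction from planning to bandits

**Theorem 13.** *For every modulus $\psi$ and all $H$ and $n$,*
$$
\delta(\mathcal M_{\psi,H},n)\ \le\ 4\,(25\psi)^{\circ H}\bigl((9\log^2n)^H\,n^{-1/2}\bigr)\ \le\ 4\,(225\log^2n)^H\,\psi^{\circ H}(n^{-1/2}).
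$$
*If $\psi(b)=b^p$ with $0<p<1$, then*
$$
\delta(\mathcal M_{\psi,H},n)\le4\,(225\log^2n)^{1/(1-p)}\,n^{-p^H/2}.
$$
*The planner queries only its input state and states returned by the simulator.*

The proof combines two observations. First, an algorithm that makes about $b^{-2}$ pulls cannot detect a bias of size $b$. So every bandit algorithm tolerates this much misspecification. Second, a multilevel estimator produces a pull with bias $b$ for about $b^2$ times the cost of evaluating one next state to accuracy $b$. An entire run of the bandit algorithm therefore costs about as much as a single such evaluation.

Let $E_h=(25\psi)^{\circ(H-h+1)}$, with $E_{H+1}$ the identity. Each $E_h$ is nondecreasing, satisfies (3), and has $E_h(1)\ge1$. Let $\kappa=72\log^4n$.

**Lemma 14.** *For every $h\in[H]$ and every integer $0\le l\le\log n$, there is a procedure $\mathrm{Plan}_h(s,l)$ that takes $s\in\mathcal S_h$ and returns a number $V\in[0,1]$ and an action $A$ with*
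$$
\|V-v^\star(s)\|_2\le E_h(2^{-l}),\qquad\|\Delta(s,A)\|_2\le E_h(2^{-l}).
$$
*It makes at most $\kappa^{H-h+1}4^l$ queries in expectation.*

*Proof.* We use backward induction on $h$. The procedure $\mathrm{Plan}_{H+1}$ returns the exact value $0$ and makes no queries.

If $E_h(2^{-l})\ge1$, return $V=0$ and any action. This covers $l=0$. Otherwise, put $e_j=E_{h+1}(2^{-j})$ and $b=e_l$. Then $25\psi(b)<1$, so $2^{-l}\le b\le\psi(b)<1/25$. By (3),
$$
e_{j-1}\le2e_j\qquad\text{and}\qquad2^je_j\le2^lb\qquad(1\le j\le l). \tag{9}
$$

*Step 1: simulating a pull.* Query $(s,a)$ to obtain $(R,S')$. For $j\in[l]$, draw independent bits $\xi_j\sim\mathrm{Ber}(p_j)$, where $p_j=\min\{1,e_j^2\}$. Let $D_j$ be the difference of the values returned by fresh calls to $\mathrm{Plan}_{h+1}(S',j)$ and $\mathrm{Plan}_{h+1}(S',j-1)$. These calls are made only if $\xi_j=1$. Set
$$
Y=R+\sum_{j=1}^l\frac{\xi_j}{p_j}D_j.
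$$

Given $(R,S')$, the mean of the sum telescopes to the mean value returned by $\mathrm{Plan}_{h+1}(S',l)$. Hence $|\mathbb EY-q^\star(s,a)|\le b$.

Given $(R,S')$, the summands are also independent, and $\|D_j\|_2\le\min\{1,3e_j\}$ by (9). So the conditional variance of $Y$ is at most $9l$. The conditional mean lies in $[0,2]$, and therefore $\operatorname{Var}Y\le12l$.

Again by (9), the expected number of queries needed to produce $Y$ is at most
$$
1+2\kappa^{H-h}\sum_{j=1}^le_j^24^j\le3l\,b^2\,\kappa^{H-h}4^l. \tag{10}
$$
A *simulated pull* of $a$ is the average of $24l$ independent copies of $Y$. Its variance is at most $1/2$, and its mean is $q^\star(s,a)+b_a$ for some $b_a$ with $|b_a|\le b$.

*Step 2: running the bandit algorithm.* Let $m=\lfloor1/(8b^2)\rfloor\ge1/(16b^2)$. Run the $m$-pull algorithm for $\mathcal F_s$ on simulated pulls.

For the analysis only, define a *repaired pull* of $a$. It is a simulated pull from which $b_a/(2b^2)$ is subtracted, independently, with probability $2b^2$. A repaired pull has mean exactly $q^\star(s,a)$, and its variance is at most $\frac12+b_a^2/(2b^2)\le1$.

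On repaired pulls, the algorithm has expected gap at most $\psi(m^{-1/2})\le4\psi(b)$. So its gap exceeds $16\psi(b)$ with probability at most $1/4$. The runs on simulated and repaired pulls differ with probability at most $2b^2m\le1/4$. Thus the actual run returns an action with gap at most $16\psi(b)$ with probability at least $1/2$.

*Step 3: selecting a candidate.* Repeat Step 2 independently $t=2l$ times. Let $G$ be the smallest gap among the $t$ candidates. All runs fail with probability at most $4^{-l}\le b^2$, so $\|G\|_2\le16\psi(b)+b$.

Estimate the value of each candidate by averaging $tm$ fresh simulated pulls. Let $Z$ be the largest absolute error of these estimates. Bounding the maximum of the squared centered errors by their sum gives
$$
\|Z\|_2\le b+(2m)^{-1/2}\le4b.
$$
Return the candidate $A$ with the largest estimate, and let $V$ be that estimate clipped to $[0,1]$. Both $|V-v^\star(s)|$ and $\Delta(s,A)$ are at most $G+2Z$, and
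$$
\|G+2Z\|_2\le16\psi(b)+9b\le25\psi(b)=E_h(2^{-l}).
$$

The number of copies of $Y$ is at most $24l\cdot2t^2m\le24l^3/b^2$. By (10), the expected number of queries is at most $72l^4\kappa^{H-h}4^l\le\kappa^{H-h+1}4^l$. ∎

*Proof of Theorem 13.* If $\kappa^H>n$, the first bound exceeds one and there is nothing to prove. Otherwise, let $l$ be the largest integer with $\kappa^H4^l\le n$. Then $0\le l\le\log n$ and $2^{-l}\le2(9\log^2n)^Hn^{-1/2}$.

At $s\in\mathcal S_h$, the planner returns the action of $\mathrm{Plan}_h(s,l)$. By (2), its error is at most $\min\{1,\sum_hE_h(2^{-l})\}$. If $E_1(2^{-l})<1$, each term of the sum is at least 25 times the next. So in every case the error is at most $2E_1(2^{-l})$.

The two general bounds now follow from (3). The bound for $\psi(b)=b^p$ follows from (4) and the inequality $Hp^H\le1/(1-p)$. ∎

### 5.2 Power-law features

**Theorem 15.** *For all $\beta>1$ and $H\ge1$ there is a constant $C$ such that the following hold on $\mathcal K_{\beta,H}$. There is an online learner with regret at most $CT^{1-\rho_H}$. There are global and local planners with error at most $Cn^{-\rho_H}$.*

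The learner runs an upper confidence bound algorithm at each stage, with the observed returns as regression targets. These targets are corrupted by the gaps at later stages. The analysis controls the corruption through the sum of *squared* gaps.

Let $p=1-1/\beta$. For $0\le h\le H$, put $\mu_h=T^{1-2\rho_{H-h}}$, where $\rho_0$ is also defined by (1). Then
$$
T^{1/(\beta+1)}=\mu_H\le\dots\le\mu_0=T^{1-2\rho_H},\qquad\mu_{h-1}=\mu_h^{\,p}\,T^{1-p}.
$$
Let $\lambda_h=K_h\mu_h$, for constants $K_1\ge\dots\ge K_H\ge1$ chosen below.

Let $x_{h,\tau}$ be the feature vector played at stage $h$ of episode $\tau$. Let $Y_{h,\tau}$ be the total reward of that episode from stage $h$ onward. In episode $t$, the learner computes
$$
\Sigma_{h,t}=\lambda_hI+\sum_{\tau<t}x_{h,\tau}x_{h,\tau}^\top,\qquad
\hat\theta_{h,t}=\Sigma_{h,t}^{-1}\sum_{\tau<t}x_{h,\tau}Y_{h,\tau}.
$$
At $s\in\mathcal S_h$ it plays a maximizer of
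$$
\langle\varphi(s,a),\hat\theta_{h,t}\rangle+3\sqrt{\lambda_h}\,\|\varphi(s,a)\|_{\Sigma_{h,t}^{-1}}.
$$

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). Let $\Sigma_t=\lambda I+\sum_{\tau<t}x_\tau x_\tau^\top$, where the $x_\tau$ are predictable vectors. Let the $\eta_\tau$ be conditionally $\sigma$-subgaussian martingale differences. Then, with probability at least $1-\zeta$,
$$
\Bigl\|\sum_{\tau<t}x_\tau\eta_\tau\Bigr\|^2_{\Sigma_t^{-1}}\le\sigma^2\bigl(\log\det(\Sigma_t/\lambda)+2\log(1/\zeta)\bigr)\quad\text{for all }t. \tag{11}
$$
Moreover, deterministically,
$$
\sum_{\tau<t}\min\{1,\|x_\tau\|^2_{\Sigma_\tau^{-1}}\}\le2\log\det(\Sigma_t/\lambda). \tag{12}
$$
Both results apply here because the features of a finite MDP span a finite-dimensional space.

*Proof of Theorem 15.* Apply Hadamard's inequality to finitely many coordinates and pass to the limit. For $t\le T+1$, this gives
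$$
\log\det(\Sigma_{h,t}/\lambda_h)\le\sum_{j\ge1}\log\Bigl(1+\frac{Tj^{-\beta}}{\mu_h}\Bigr)\le C_\beta\Bigl(\frac T{\mu_h}\Bigr)^{1/\beta}\le C_\beta\,\mu_H, \tag{13}
$$
where $C_\beta=1+\int_0^\infty\log(1+u^{-\beta})\,du$.

Write $\Delta_{h,t}$ for the gap of the action played at stage $h$ of episode $t$. Then
$$
Y_{h,t}=\langle x_{h,t},\theta^\star\rangle+\eta_{h,t}-\sum_{j>h}\Delta_{j,t},
$$
where $\eta_{h,t}$ is the sum of $R+v^\star(S')-q^\star(S,A)$ over the transitions of episode $t$ from stage $h$ onward. Given the history up to the action at stage $h$, the noise $\eta_{h,t}$ has mean zero and magnitude at most $2H$.

By (11) and (13), we can choose $K_H$, depending only on $\beta$ and $H$, so that with probability at least $1-1/T$,
$$
\Bigl\|\sum_{\tau<t}x_{h,\tau}\eta_{h,\tau}\Bigr\|_{\Sigma_{h,t}^{-1}}\le\sqrt{K_H\mu_H}\le\sqrt{\lambda_h}\qquad\text{for all }h\text{ and }t\le T.
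$$
We work on this event. For $h<H$, set $K_h=72C_\beta H^2K_{h+1}$.

We claim that for all $h$ and $t\le T$,
$$
\|\hat\theta_{h,t}-\theta^\star\|_{\Sigma_{h,t}}\le3\sqrt{\lambda_h}. \tag{14}
$$
Suppose (14) holds in all episodes before $t$. By optimism, in those episodes $\Delta_{h,\tau}$ is at most the *width*
$$
z_{h,\tau}=\min\bigl\{1,\ 6\sqrt{\lambda_h}\,\|x_{h,\tau}\|_{\Sigma^{-1}_{h,\tau}}\bigr\}.
$$
By (12) and (13),
$$
\sum_{\tau<t}z_{h,\tau}^2\le72\,\lambda_h\,C_\beta(T/\mu_h)^{1/\beta}=72\,C_\beta K_h\,\mu_{h-1}. \tag{15}
$$

For any real numbers $c_\tau$, we have $\|\sum_{\tau<t}x_{h,\tau}c_\tau\|_{\Sigma_{h,t}^{-1}}\le(\sum_\tau c_\tau^2)^{1/2}$, because $X(\lambda I+X^\top X)^{-1}X^\top\preceq I$ for every matrix $X$. (Zanette et al., 2020, handle misspecification with the same inequality.) Together with the triangle inequality, this gives
$$
\|\hat\theta_{h,t}-\theta^\star\|_{\Sigma_{h,t}}\le\sqrt{\lambda_h}\,\|\theta^\star\|+\sqrt{\lambda_h}+\sum_{j>h}\Bigl(\sum_{\tau<t}\Delta_{j,\tau}^2\Bigr)^{1/2}.
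$$
The last sum is empty for $h=H$. For $h<H$, (15) bounds it by $H\sqrt{72C_\beta K_{h+1}\mu_h}=\sqrt{\lambda_h}$. This proves (14) by induction on $t$.

Consequently (15) holds with $t=T+1$. By the Cauchy–Schwarz inequality, the sum of all gaps is $O(\sqrt{T\mu_0})=O(T^{1-\rho_H})$. The failure event adds at most $H$ to its expectation. This proves the regret bound.

For global planning, let $T=\lfloor n/H^2\rfloor$; we may assume $T\ge1$. For each $h$, run a separate copy of the learner on stages $h,\dots,H$ for $T$ episodes. Start each episode at the state of $\mathcal S_h$ where the chosen action has the largest width.

Take the episode with the smallest first width. By (15), that width is $O(T^{-\rho_H})$. By (14), the stage-$h$ decision rule of this episode has gap $O(T^{-\rho_H})$ at every state of $\mathcal S_h$. Output these $H$ decision rules. Each copy fails with probability at most $1/T$, so (2) gives the bound.

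A local planner can run this global planner and return the resulting action at its input state. ∎

### 5.3 Discounted MDPs

**Theorem 16.** *Let $\alpha,p\in(0,1)$ and $\psi(b)=b^p$. Then $\delta(\mathcal M_\psi^\alpha,n)\le C(\log n)^{-p/(2-2p)}$, where $C$ depends only on $\alpha$ and $p$.*

Here the bandit algorithm is given rewards whose bias is too large for it to succeed reliably. It still succeeds with a small probability, so repeating it yields a list that contains a good action. Hanneke and Wang (2025) extract candidate arms from a bandit algorithm in a similar way.

*Proof.* For $\varepsilon>0$, let $\eta=(1-\sqrt\alpha)\varepsilon/3$. We construct a procedure at accuracy $\varepsilon$ that takes a state $s$ and returns $V\in[0,1]$ and an action $A$. With probability at least $1-\eta$, these satisfy $|V-v^\star(s)|\le\varepsilon$ and $\Delta(s,A)\le2\varepsilon$.

For $\varepsilon\ge1$ no queries are needed. For $\varepsilon<1$, put
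$$
m=\lceil(4/\eta)^{2/p}\rceil,\qquad t=\lceil3e^{m\varepsilon^2}\log(2/\eta)\rceil,\qquad Q=t(m+1).
$$

For each action $a$, let $g(a)$ be an average of independent copies of $R+\alpha V'$. Here $(R,S')$ comes from a query at $(s,a)$, and $V'$ is returned by the procedure at $S'$ with accuracy $\varepsilon/\sqrt\alpha$. The bias of $g(a)$ is at most $\sqrt\alpha(\varepsilon+\eta)$. By Hoeffding's inequality, $O(\eta^{-2}\log(Q/\eta))$ copies ensure
$$
|g(a)-q^\star(s,a)|\le\sqrt\alpha\,\varepsilon+2\eta=\varepsilon-\eta \tag{16}
$$
with probability at least $1-\eta/(2Q)$. The entry $g(a)$ is computed when it is first needed, and is then stored.

Run the $m$-pull algorithm for $\mathcal F_s$ a total of $t$ times, answering each pull of $a$ with a fresh draw from $\mathcal N(g(a),1)$. Among the $t$ outputs, return the action with the largest $g$, together with that value clipped to $[0,1]$.

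At most $Q$ entries of $g$ are read, so all of them satisfy (16) with probability at least $1-\eta/2$. On this event, the procedure behaves as if every entry had been projected onto the interval (16). So fix any table $g$ that satisfies (16) everywhere.

With Gaussian rewards of mean $q^\star(s,\cdot)$, a run returns an action of gap at most $\eta$ with probability at least $3/4$. Let $P$ be the probability of this event when the means are $g$. The KL divergence between the two runs is at most $m\varepsilon^2/2$. By data processing,
$$
\tfrac34\log(1/P)-\log2\le m\varepsilon^2/2,
$$
and so $P\ge e^{-m\varepsilon^2}/3$. Hence some run succeeds with probability at least $1-\eta/2$. In that case (16) gives both required guarantees.

Let $n(\varepsilon)$ be the worst-case number of queries. Since $m\varepsilon^2=O(\varepsilon^{2-2/p})$ and $2-2/p<0$,
$$
1+n(\varepsilon)\le\exp\bigl(O(\varepsilon^{2-2/p})\bigr)\,\bigl(1+n(\varepsilon/\sqrt\alpha)\bigr).
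$$
The exponents form a geometric series, so $\log(1+n(\varepsilon))=O(\varepsilon^{2-2/p})$. The expected gap is at most $3\varepsilon$ at every state, so (2) bounds the error by $3\varepsilon/(1-\alpha)$. Taking $\varepsilon$ to be a large enough multiple of $(\log n)^{-p/(2-2p)}$ completes the proof. ∎

## 6 Discussion

Under realizability alone, each stage of planning applies the bandit modulus once more. The exponential bounds of Weisz et al. (2021) correspond to a linear modulus. Every slower polynomial rate makes the cost doubly exponential in the horizon, and Theorem 13 shows that it cannot be worse.

Weisz et al. (2021) also asked whether local and global planning have the same query complexity under linear realizability. For power-law features and any fixed horizon, Theorems 6 and 15 show that they do, up to logarithmic factors, and that online learning has the same exponent.

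Three limitations remain. First, the bounds are minimax over all classes with a given modulus, or over all features with a given decay. A particular class can be easier, and we make no claim about any specific kernel, such as a Matérn kernel in fixed dimension.

Second, the hard instances have many actions: $100n$ in Theorem 5, and exponentially many in $d_H$ at the last stage of Theorem 6. Some growth is unavoidable. With a fixed number of actions, every class is learnable with a modulus that is linear near zero, and Theorem 13 then gives the rate $n^{-1/2}$ up to logarithmic factors.

Third, Definition 2 asks the bandit algorithm to handle any noise of bounded variance. The reduction in Theorem 13 uses this, because its simulated and repaired pulls are heavy-tailed. We do not know whether the same law holds for classes that are assumed to be learnable only under Gaussian noise.
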